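# How Much Can Secure Aggregation Leak? Tight Bounds for Arbitrary Update Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL) with secure aggregation (SA), the server sees only the sum of the users' model updates, but this sum still carries information about each user. Elkordy, Zhang, Ezzeldin, Psounis and Avestimehr bounded this information by $O(d^*/N)$ per round, where $N$ is the number of users and $d^*$ is the rank of the gradient covariance. Their bound requires whitened gradients that have independent coordinates or are uniformly log-concave. We remove these requirements and determine the worst-case leakage.

For IID real-valued updates at relative entropy $\Delta$ from a Gaussian, the leakage is at most $\frac{\Delta}{N-1}+\frac{d^*}{2}\log\frac{N}{N-1}$. This implies both cases of the earlier theorem, and it is asymptotically attained in high dimension for every $N$ and every batch size. For IID updates quantized to $q$ levels, with an arbitrary distribution, the leakage is at most $\frac{d^*}{N}\log\big(6q\sqrt{\min\{N,d^*\}}\big)$. This is optimal up to the constant inside the logarithm, unless $q$ is extremely large. We also bound the total leakage of a whole training run with quantized updates, independently of $N$, allowing heterogeneous users, reused data and an adaptive server.

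## 1 Introduction

Federated learning trains a model on data that remain with their owners [1]. In each round, the users compute updates to a shared model and a server combines them. A single update can reveal training examples, so the updates are often combined by secure aggregation [2], which discloses their sum and nothing else.

The sum itself is not harmless. Elkordy et al. [3] measured its leakage by the mutual information (MI) between one update and the aggregate, and proved that this decays like $1/N$. Their proof applies an entropic central limit theorem (CLT) to the other users' updates, and so inherits the hypotheses of that theorem. The best CLT now available for this purpose [4] still needs a Poincaré inequality. These hypotheses are hard to check for real gradients. They also exclude quantized updates, which are what SA protocols over finite rings actually add. This leaves the following question:

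> *How much can the aggregate leak about one user when the shape of the update distribution is unrestricted?*

**Contributions.** We answer this question for real-valued and for quantized updates. Theorem 1 gives upper bounds with explicit constants, and Theorem 2 gives matching lower bounds. In the real-valued case, the result contains the main theorem of [3] and improves on what the recent CLTs give in its place. In the quantized case, the $1/N$ rate holds uniformly over all distributions, at the price of a logarithmic factor in the dimension that we show to be necessary. Theorem 3 extends the quantized bound to many rounds, without assuming that updates remain independent given earlier aggregates.

The proofs use no CLT. They use the fact that independent updates become dependent once their sum is known. This dependence accounts for part of the entropy of the aggregate, and only the remainder is information about individual users. We bound the dependence from below by the Brascamp–Lieb inequality in the real-valued case, and by a determinantal anti-concentration inequality (Lemma 1) in the quantized case.

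## 2 Preliminaries

Logarithms are natural. We write $H$ for entropy, $h$ for differential entropy, $\mathsf D$ for relative entropy, $|\cdot|$ for the Euclidean norm and $\mathbf I$ for an identity matrix.

### 2.1 Basic Setting of Federated Learning

There are $N\ge2$ users with datasets $\mathcal D_1,\dots,\mathcal D_N$, and a model $\theta\in\mathbb R^d$. In round $t$, user $i$ receives $\theta^{(t)}$ and computes an update $\mathbf x_i^{(t)}$. The server forms the next model from
$$S^{(t)}=\sum_{i=1}^N\mathbf x_i^{(t)}.$$
We call $S^{(<t)}=(S^{(1)},\dots,S^{(t-1)})$ the *history*. In `FedSGD`, an update is the average of $B$ per-sample gradients. In `FedAvg`, it is the result of several local gradient steps.

### 2.2 Secure Aggregation for Federated Learning

**Threat model.** The server runs the SA protocol correctly and analyzes everything it receives. Section 3.3 allows it to collude with users.

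**Secure aggregation guarantees.** We treat SA as ideal: in round $t$, the server learns $S^{(t)}$ and nothing more. If it learns only the sum modulo an integer, our upper bounds remain valid by data processing.

**Leakage from the aggregate.** Following [3], the leakage in round $t$ is
$$I^{(t)}_{\rm priv}=\max_{i\in[N]}I\big(\mathbf x_i^{(t)};S^{(t)}\,\big|\,S^{(<t)}\big).$$
For `FedSGD` with conditionally IID gradients, Theorem 1 of [3] states that
$$I^{(t)}_{\rm priv}\le\frac{A}{(N-1)B}+\frac{d^*}{2}\log\frac N{N-1}.\tag{1}$$
It assumes that the whitened gradient either has independent coordinates with finite fourth moments or is uniformly log-concave. The constant $A$ depends on the distribution and comes from the entropic CLT of [5] or [6], respectively.

## 3 Theoretical Privacy Guarantees of FL with Secure Aggregation

### 3.1 Main Results

We begin with two definitions and the assumption used for a single round.

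**Definition 1 (Non-Gaussianity).** For a random vector $X$ with finite second moments, let $\Delta(X)=\mathsf D(X\|G)\in[0,\infty]$, where $G$ is Gaussian with the same mean and covariance. The covariance may be singular.

**Definition 2 (Quantized update).** Let $q\ge2$ be an integer and $R\ge1$. An update is *$(q,R)$-quantized* if, for each history, it takes values in a subset of $\{0,\dots,q-1\}^d$ of Euclidean diameter at most $R$.

One may always take $R=q\sqrt d$. Norm clipping or sparsification can give a smaller value.

**Assumption 1 (IID updates).** Given the history, $\mathbf x_1^{(t)},\dots,\mathbf x_N^{(t)}$ are independent copies of a vector $\mathbf x$ whose covariance is finite and has rank $d^*\ge1$.

This conditional independence is also used in [3]. With IID data, it holds in the first round and in every round that uses fresh samples. The parameters below refer to the conditional law. If they vary with the history, the right-hand sides are to be averaged over it. When $d^*=0$ there is no leakage.

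**Theorem 1 (Single Round Leakage).** *Under Assumption 1, the following bounds hold.*

***Case 1 (real-valued updates).*** *If $\Delta(\mathbf x)<\infty$, then*
$$I^{(t)}_{\rm priv}\le\frac{\Delta(\mathbf x)}{N-1}+\frac{d^*}{2}\log\frac N{N-1}.\tag{2}$$

***Case 2 (quantized updates).*** *If $\mathbf x$ is $(q,R)$-quantized, with any distribution, then*
$$I^{(t)}_{\rm priv}\le\frac{d^*}{N}\log\Big(6\min\big\{R,\ q\sqrt{d^*},\ q\sqrt N\big\}\Big).\tag{3}$$

The proof is in Appendix A. The next theorem, proved in Appendix B, shows that both bounds are tight.

**Theorem 2 (Matching Lower Bounds).**

***Case 1.*** *Fix $N\ge2$, $B\ge1$ and $\delta>0$. There are finite Gaussian mixtures on $\mathbb R^d$ such that `FedSGD` with IID per-sample gradients from these laws satisfies, as $d\to\infty$,*
$$\Delta(\mathbf x)=\delta d+o(d),\qquad I^{(t)}_{\rm priv}=\frac{\delta d}{N-1}+\frac d2\log\frac N{N-1}+o(d).$$

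***Case 2.*** *For all $N\ge2$, $q\ge2$ and $d\ge125$, there is a law on $\{0,\dots,q-1\}^d$ such that IID updates from it satisfy*
$$I^{(t)}_{\rm priv}\ge\big(1-5d^{-1/3}\big)\,\frac dN\,\log\frac{q\sqrt{\min\{N,d\}}}{70}.\tag{4}$$

Every law is a gradient law, as the loss $\ell(\theta,z)=\langle\theta,z\rangle$ shows. Taking the supremum over all dimensions and all laws with $\Delta(\mathbf x)\le\delta d^*$, the two theorems give
$$\sup\frac{I^{(t)}_{\rm priv}}{d^*}=\frac{\delta}{N-1}+\frac12\log\frac N{N-1}.$$
Taking it over all laws on $\{0,\dots,q-1\}^d$, they give
$$\sup I^{(t)}_{\rm priv}=\frac dN\Big(\log q+\frac12\log\min\{N,d\}+O(1)\Big),$$
where the $O(1)$ term is bounded by an absolute constant whenever $\log q\le d^{1/3}$.

**Remark 1 (Case 1 contains the earlier theorem).** Let $\Delta_n$ be the non-Gaussianity of a sum of $n$ IID per-sample gradients. The argument of [3] gives
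$$I^{(t)}_{\rm priv}\le\Delta_{(N-1)B}+\frac{d^*}2\log\frac N{N-1}.\tag{5}$$
It then inserts a rate $\Delta_n\le A/n$ from [5] or [6], both of which presuppose $\Delta_1<\infty$. Since $\Delta(\mathbf x)=\Delta_B$, inserting the same rate in (2) yields (1) with the same constant. Unlike (5), the bound (2) also decays like $1/N$ when no CLT rate is available.

**Remark 2 (Comparison with recent CLTs).** Maitre [4] proved that $\Delta_n\le\frac{2C_P}{n-1+2C_P}\Delta_1$, where $C_P\ge1$ is the Poincaré constant of a whitened summand. Applied to the updates, this bounds the first term of (5) by
$$\frac{2C_P}{N-2+2C_P}\,\Delta(\mathbf x).$$
Our coefficient $\frac1{N-1}$ is never larger, and is smaller by a factor tending to $2C_P$ as $N\to\infty$. It remains valid when $C_P=\infty$. Applying [4] to the per-sample gradients instead also gives a bound through (2) that is at least as good as the one through (5).

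**Remark 3 (What is new in Case 2).** The term $q\sqrt N$ in (3) comes from the elementary inequality $N\,I(\mathbf x_1;S)\le H(S)$, and by itself gives only the rate $(\log N)/N$. The other two terms give the rate $1/N$ uniformly over all laws.

**Remark 4 (Non-identical users).** Let $X_1,\dots,X_N\in\mathbb R^d$ be independent, with finite second moments and finite differential entropies, and let $S$ be their sum. Appendix A proves the more general inequality
$$\frac1N\sum_{i}I(X_i;S)\le\frac1{N-1}\Big[h\big(S/\sqrt N\big)-\frac1N\sum_ih(X_i)\Big]+\frac d2\log\frac N{N-1}.\tag{6}$$

We now turn to $T$ rounds. If every round uses fresh samples, the chain-rule argument of [3, Corollary 1] bounds the leakage about $\mathcal D_i$ by the sum of the single-round bounds. If data are reused, conditioning on the history couples the users, and Assumption 1 can fail. The next result, proved in Appendix C, does not need that assumption.

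**Theorem 3 (Leakage of a Whole Training Run).** *Let $Z_i$ consist of $\mathcal D_i$ and the private randomness of user $i$, and suppose that $Z_1,\dots,Z_N$ are independent. Let each $\mathbf x_i^{(t)}$ be an arbitrary $(q,R)$-quantized function of $Z_i$ and $S^{(<t)}$. Then, with $\rho=R\sqrt T$,*
$$\sum_{i=1}^NI\big(\mathcal D_i;S^{(1)},\dots,S^{(T)}\big)\le Td\,\log\big(66\,\rho\log(15\rho)\big).\tag{7}$$
*If the $Z_i$ are identically distributed and all users follow the same rule, each term is at most $1/N$ times the right-hand side.*

The theorem covers quantized `FedSGD`, `FedAvg` and `FedProx`, as well as a server that picks models adaptively in order to extract information. Independent server randomness is handled by conditioning on it.

### 3.2 Impact of System Parameters

**Number of users ($N$).** Both cases of Theorem 1 give the rate $O(1/N)$. For quantized updates, the worst-case total leakage $N I^{(t)}_{\rm priv}$ grows like $\frac d2\log N$ until $N$ is of order $d$, and then saturates.

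**Batch size ($B$).** In Case 1, the batch size enters through $\Delta_B$, which tends to zero if $\Delta_1<\infty$ [7].

Suppose instead that the per-sample gradients are quantized, and that an update is the sum of $B$ of them. Let $I_j$ be the MI between one gradient and a sum of $j$ gradients that includes it. The leakage is $\sum_{j=(N-1)B+1}^{NB}I_j$, which by (3) is at most $d^*\log(6q\sqrt{d^*})\log\frac N{N-1}$. It is also at least $BI_{NB}$. Applying (4) with $NB$ summands shows that the right-hand side of (4) remains a lower bound on the worst case for every $B$. Larger batches can therefore help for a given distribution, but not uniformly over distributions.

**Model size ($d$) and precision ($q$).** As in [3], the single-round bounds depend on the rank $d^*$ rather than on $d$. By (4), neither the dependence on $\log q$ nor the logarithmic factor in the dimension can be removed. In particular, no finite bound depending only on $N$ and $d$ holds for all real-valued updates.

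**Number of rounds ($T$).** Let each user hold a vector drawn from the law of Theorem 2, Case 2, in dimension $Td$, and send one block of $d$ coordinates per round. If $N\ge Td\to\infty$, the total leakage is at least $(1-o(1))\,Td\log(q\sqrt{Td})$. Hence (7) with $R=q\sqrt d$ has the optimal leading constant. For fixed $q$ and $d$, the worst case grows like $T\log T$. Thus the bounds of Theorem 1 cannot simply be added across rounds when data are reused.

### 3.3 Impact of User Dropout, Collusion, and User Sampling

Suppose the sampled, surviving and colluding sets are chosen independently of the data. Condition on these sets and subtract the colluders' updates. Theorem 1 then holds with $N$ replaced by the number of honest participants, provided there are at least two.

In Theorem 3, an absent user sends the zero vector, and collusion amounts to conditioning on the colluders' $Z_i$. So (7) holds unchanged for the sum over honest users, even if the server selects participants using the history.

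## 4 Related Work

**Leakage under secure aggregation.** The leakage measure and the reduction to rank $d^*$ are due to [3]. Later work studies when aggregation alone gives differential privacy [8], and adapts the framework of [3] to client attribution [9]. The positive results in both papers make distributional assumptions.

**Entropy of sums.** Entropic CLT rates under a Poincaré inequality originate with [10, 11], and [4] gives a dimension-free version. For a fixed discrete law, the growth of the entropy of IID sums is studied in [12, 13]. Those results are asymptotic and depend on the law, whereas (3) is uniform.

**Sources of the tools.** The passage from Brascamp–Lieb inequalities to entropy inequalities is due to [14, 15]. We apply it to the updates conditioned on their sum.

Lemma 1 follows the Fourier method of Halász [16]; see [17] for related bounds using Hölder's inequality over subfamilies of vectors. We choose the subfamilies from a determinantal measure [18]. For sums of scalar Bernoulli variables, a bound of the same form appears in [19]. The leave-one-out step in Appendix A comes from the analysis of ridge regression in [20].

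The lower bounds use random coding, in the manner of [21] for integer sums and [22] for Gaussian multiple access with a common codebook. Appendix C bounds a correlation by MI as in [23].

## 5 Further Discussion and Conclusions

The $1/N$ privacy gain from secure aggregation does not depend on independent coordinates, log-concavity or a spectral gap. For real-valued updates, finite non-Gaussianity is enough, and its exact worst-case coefficient is $1/(N-1)$. For quantized updates, every distribution has this gain.

**Does this protect every user?** For IID users treated symmetrically, the bounds apply to each user. For heterogeneous users, (6) and (7) control only the average. This cannot be avoided, since a user who alone contributes to a coordinate reveals that coordinate. MI is also an average over data, so none of these bounds implies differential privacy.

**What remains open?** We have not determined the best constant inside the logarithm in (3), or whether the factor $\log(15\rho)$ in (7) is needed.

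## A Proof of Theorem 1

Fix the history. Write $X_i$ for the updates and $S$ for their sum. As in [3], choose $d^*$ coordinates such that the projection onto them is injective on the range of the covariance. Each $X_i$, and also $S$, lies in a translate of that range. The projection therefore preserves $I(X_i;S)$ and $\Delta$. In Case 2, the projected update is quantized with diameter at most $\min\{R,q\sqrt{d^*}\}$. So we may assume $d=d^*$.

### A.1 Case 1

We use the geometric Brascamp–Lieb inequality, due to Ball in rank one and to Barthe [24] in general. Let $E$ be a Euclidean space, let $B_i:E\to\mathbb R^d$ be linear maps with $B_iB_i^*=\mathbf I$, and let $c_i>0$ satisfy $\sum_ic_iB_i^*B_i=\mathbf I$. Then, for nonnegative integrable $f_i$,
$$\int_E\prod_if_i(B_ix)^{c_i}\,dx\le\prod_i\Big(\int f_i\Big)^{c_i}.$$

Take
$$E=\Big\{x\in(\mathbb R^d)^N:\sum_ix_i=0\Big\},\qquad c_i=c=\frac{N-1}N,\qquad B_ix=\frac{x_i}{\sqrt c}.$$
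The first condition holds because the projection of a coordinate vector of $\mathbb R^N$ onto the sum-zero hyperplane has squared norm $c$. The second holds because $\sum_ic|B_ix|^2=|x|^2$.

Given probability densities $\pi_i$ and $s\in\mathbb R^d$, put $f_i(u)=\pi_i(\sqrt c\,u+s/N)$, so that $\int f_i=c^{-d/2}$. Lebesgue measure on $E$ is $N^{d/2}dx_1\cdots dx_{N-1}$. We obtain the following case of the sharp Young inequality:
$$(\pi_1^c*\cdots*\pi_N^c)(s)\le\kappa:=N^{-d/2}c^{-d(N-1)/2}.\tag{8}$$

Now let the $X_i$ be as in Remark 4. Let $p_i$ and $p_S$ be the densities of $X_i$ and $S$, and let $\pi_i(\cdot\,|\,s)$ be the density of $X_i$ given $S=s$. Every partial sum has finite differential entropy, so the logarithms below are integrable.

The joint density of $(X_1,\dots,X_{N-1},S)$ is $\prod_ip_i(x_i)$, with $x_N=s-\sum_{i<N}x_i$. Applying (8) for each $s$ gives
$$\mathbb E\,\frac{p_S(S)\prod_i\pi_i(X_i|S)^c}{\prod_ip_i(X_i)}\le\int p_S(s)\,\kappa\,ds=\kappa.$$
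Since $\mathbb E\log\pi_i(X_i|S)=I(X_i;S)-h(X_i)$, Jensen's inequality yields
$$c\sum_iI(X_i;S)\le h(S)-\frac1N\sum_ih(X_i)+\log\kappa.$$
Dividing by $cN=N-1$ proves (6).

In the IID case, all terms on the left of (6) are equal. The bracket on the right equals $\Delta(X_1)-\Delta(S)$, which is at most $\Delta(X_1)$. This proves (2). ∎

### A.2 Two Lemmas for Quantized Updates

The first lemma is proved in Appendix D.

**Lemma 1.** *Let $X_1,\dots,X_N$ be independent random vectors in $\mathbb Z^m$, each supported on a set of diameter at most $\rho$. Let $V=\sum_i\operatorname{Cov}(X_i)$. Then, for every $s$,*
$$\mathbb P\Big(\sum_iX_i=s\Big)\le\det\big(\mathbf I+2V/\rho^2\big)^{-1/2}.$$

We state the second in a form that also covers several rounds.

**Lemma 2.** *Let $Z_1,\dots,Z_N$ be independent, and let $Y$ be a function of them with finitely many values in $\mathbb Z^m$. Suppose that for each value $y$ there are maps $F_i^y$ into $\mathbb Z^m$, each with range of diameter at most $\rho$, such that*
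$$\{Y=y\}=\Big\{\sum_iF_i^y(Z_i)=y\Big\}.\tag{9}$$
*Put $V_y=\sum_i\operatorname{Cov}\big(F_i^y(Z_i)\,\big|\,Y=y\big)$. Then*
$$\sum_iI(Z_i;Y)\le H(Y)-\frac12\,\mathbb E\log\det\big(\mathbf I+2V_Y/\rho^2\big).$$

*Proof.* Let $P_i$ be the law of $Z_i$. Let $\mu^y$ be the law of $(Z_1,\dots,Z_N)$ given $Y=y$, let $Q_i^y$ be its marginals, and let $Q^y=\bigotimes_iQ_i^y$. Then
$$\log\frac1{\mathbb P(Y=y)}=\mathsf D\Big(\mu^y\,\Big\|\bigotimes_iP_i\Big)=\mathsf D(\mu^y\|Q^y)+\sum_i\mathsf D(Q_i^y\|P_i).$$
The event (9) has $\mu^y$-probability one. By Lemma 1, its $Q^y$-probability is at most $\det(\mathbf I+2V_y/\rho^2)^{-1/2}$. Data processing therefore gives
$$\mathsf D(\mu^y\|Q^y)\ge\tfrac12\log\det(\mathbf I+2V_y/\rho^2).$$
Averaging over $y$ finishes the proof. ∎

We will also use a consequence of the AM–GM and Jensen inequalities. For random positive definite $m\times m$ matrices $\Gamma$ and $M$,
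$$\mathbb E\log\det(\Gamma M)\le m\log\frac{\mathbb E\operatorname{tr}(\Gamma M)}m.\tag{10}$$

### A.3 Case 2

Let $\Sigma=\operatorname{Cov}(X_1)$, and let $U$ be uniform on $[0,1)^d$ and independent of $S$. The Gaussian maximum-entropy bound gives
$$H(S)=h(S+U)\le\frac12\log\det\big(2\pi e(N\Sigma+\mathbf I/12)\big).\tag{11}$$
Lemma 2, with $Z_i=X_i$ and $F_i^y$ the identity, gives
$$N\,I(X_1;S)\le H(S)-\frac12\,\mathbb E\log\det(\mathbf I+2V_S/R^2).\tag{12}$$
Each coordinate of $X_1$ has variance at most $q^2/4$. Dropping the last term of (12) and using (11) therefore gives $N\,I(X_1;S)\le d\log(6q\sqrt N)$. It remains to prove that $N\,I(X_1;S)\le d\log(6R)$.

By symmetry, $\mathbb E[X_i|S]=S/N$. Hence
$$V_S=\mathbb E\Big[\sum_i(X_i-S/N)(X_i-S/N)^{\mathsf T}\,\Big|\,S\Big].$$
Extend $(X_i)$ to an infinite IID sequence, and put
$$n=\lfloor N/2\rfloor,\qquad u_j=\frac{X_{2j}-X_{2j-1}}R,\qquad A_k=\sum_{j\le k}u_ju_j^{\mathsf T}.$$
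The $u_j$ are IID, with $|u_j|\le1$ and $\mathbb Eu_ju_j^{\mathsf T}=2\Sigma/R^2$. The inequality $vv^{\mathsf T}+ww^{\mathsf T}\succeq\frac12(v-w)(v-w)^{\mathsf T}$ shows that $2V_S/R^2\succeq\mathbb E[A_n|S]$. Since $\log\det$ is increasing and concave,
$$\mathbb E\log\det(\mathbf I+2V_S/R^2)\ge\mathbb E\log\det(\mathbf I+A_n).\tag{13}$$

Next, $\mathbf I+A_{n+1}\preceq2(\mathbf I+A_n)$. Using independence, this inequality and exchangeability in turn,
$$\begin{aligned}\frac2{R^2}\,\mathbb E\operatorname{tr}\big[\Sigma(\mathbf I+A_n)^{-1}\big]&=\mathbb E\,u_{n+1}^{\mathsf T}(\mathbf I+A_n)^{-1}u_{n+1}\\&\le2\,\mathbb E\,u_{n+1}^{\mathsf T}(\mathbf I+A_{n+1})^{-1}u_{n+1}\\&=\frac2{n+1}\,\mathbb E\operatorname{tr}\big[A_{n+1}(\mathbf I+A_{n+1})^{-1}\big]\le\frac{2d}{n+1}.\end{aligned}$$
As $n+1\ge N/2$, it follows that
$$\mathbb E\operatorname{tr}\big[(N\Sigma+\mathbf I/12)(\mathbf I+A_n)^{-1}\big]\le d\,(2R^2+1/12).$$
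Combining this with (10)–(13), and using $R\ge1$ and $2\pi e\cdot\frac{25}{12}<36$, we obtain
$$N\,I(X_1;S)\le\frac d2\log\big(2\pi e(2R^2+1/12)\big)\le d\log(6R).\qquad∎$$

## B Proof of Theorem 2

### B.1 Case 1

Put $n=NB$, $r=\delta/((N-1)B)$ and $P=e^{2nr}-1$. Fix $0<\varepsilon<\min\{r/2,1\}$, and let $M=\lfloor e^{(r-2\varepsilon)d}\rfloor$. Draw a codebook $c_1,\dots,c_M$ independently from $\mathcal N(0,P\mathbf I)$.

The per-sample gradients are $g_l=c_{W_l}+\zeta_l$, where the $W_l$ are uniform on $[M]$, the $\zeta_l$ are standard Gaussian, and all are independent. Write $S_k=g_1+\dots+g_k$.

**Decoding the sum.** With probability $1-o(1)$, the indices $W_1,\dots,W_n$ are distinct. Condition on such indices, and let $J$ be the set they form. Put $v_j=n+jP$. Call an $n$-element set $J'\subseteq[M]$ *typical* if, for every $U\subseteq J'$,
$$\Big|S_n-\sum_{a\in U}c_a\Big|^2\Big/\big(d\,v_{n-|U|}\big)\in[1-\varepsilon,1+\varepsilon].$$
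By the law of large numbers, $J$ is typical with probability $1-o(1)$.

Suppose that $|J'\setminus J|=j\ge1$. Put $V=S_n-\sum_{a\in J\cap J'}c_a$ and $G=\sum_{a\in J'\setminus J}c_a$. Then $G\sim\mathcal N(0,jP\mathbf I)$ is independent of $V$. If $\varphi_v$ denotes the density of $\mathcal N(0,v\mathbf I)$, the ratio $\Lambda=\varphi_n(V-G)/\varphi_{v_j}(V)$ has mean one. If $J'$ is typical, then
$$\log\Lambda\ge\frac d2\log(1+jP/n)-\varepsilon d\ge(jr-\varepsilon)d,$$
where the second step uses concavity of the logarithm.

There are at most $2^nM^j$ such sets $J'$. By Markov's inequality and a union bound, a wrong set is typical with probability at most $n2^ne^{-\varepsilon d}$. We can therefore fix codebooks for which $S_n$ determines the set of indices with error probability $o(1)$, and for which $M^{-1}\sum_a|c_a|^2\le d(P+\varepsilon)$.

**Computing the leakage.** The order of the indices costs at most $\log n!$. Fano's inequality thus gives
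$$I(W_1,\dots,W_n;S_n)\ge n\log M-o(d).\tag{14}$$
For every $k$, we have $h(S_k)=I(W_1,\dots,W_k;S_k)+\frac d2\log(2\pi ek)$, and the MI term is at most $k\log M$. Consequently
$$I_{\rm priv}^{(t)}=h(S_n)-h(S_{n-B})\ge B\log M+\frac d2\log\frac N{N-1}-o(d).$$
Here $B\log M=d\big(\frac{\delta}{N-1}-2B\varepsilon\big)+o(d)$.

The sum $S_n$ is a function of $N$ independent batch sums. So (14) and data processing give $I(W_1,\dots,W_B;S_B)\ge B\log M-o(d)$. Since $\operatorname{tr}\operatorname{Cov}(S_B)\le Bd(1+P+\varepsilon)$,
$$\Delta(\mathbf x)=\Delta(S_B)\le\frac d2\log(1+P+\varepsilon)-B\log M+o(d)\le d\big(\delta+(2B+1)\varepsilon\big)+o(d).$$

Let $\varepsilon\to0$ sufficiently slowly with $d$. We get $\Delta(\mathbf x)\le\delta d+o(d)$, together with the required lower bound on the leakage. Inequality (2) supplies the reverse inequality for both quantities. ∎

### B.2 Case 2

**A collision estimate.** Let the $U_a$ be IID and uniform on $\{0,\dots,q-1\}$. Let the $z_a$ be integers, at least $s\ge1$ of them nonzero. We claim that
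$$\mathbb P\Big(\sum_az_aU_a=0\Big)\le\beta_s:=\frac1q\min\Big\{1,\frac5{\sqrt s}\Big\}.\tag{15}$$
The bound $1/q$ follows by conditioning on all but one variable.

For the other bound, let $\phi(\tau)=|\mathbb Ee^{2\pi i\tau U_1}|=|\sin\pi q\tau|/(q|\sin\pi\tau|)$. For $|\tau|\le1/q$, the product formula for the sine gives
$$\phi(\tau)=\prod_{l\ge1,\ q\nmid l}\big(1-q^2\tau^2/l^2\big)\le1-q^2\tau^2.$$
For $1/q\le|\tau|\le1/2$, we have $\phi(\tau)\le1/(2q|\tau|)$. In both ranges, $\phi(\tau)^2\le(1+q^2\tau^2)^{-1}$. For $s\ge2$, Fourier inversion and Hölder's inequality bound the probability in (15) by
$$\int_{-1/2}^{1/2}\phi^s\le\int_{\mathbb R}\frac{d\tau}{1+sq^2\tau^2/2}=\frac{\pi\sqrt2}{q\sqrt s}.$$
This proves (15).

**A code for $n$ users.** Suppose that $k\ge10n$ and $r:=\log(q\sqrt n/20)\ge0$. We construct IID vectors $C_i\in\{0,\dots,q-1\}^k$ for which $I_j:=I(C_1;C_1+\dots+C_j)$ satisfies
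$$nI_n\ge(1-e^{-0.3k})\,kr.\tag{16}$$

Draw $M=\lceil ne^{kr/n}\rceil\le2ne^{kr/n}$ codewords independently and uniformly. Fix a multiset of $n$ indices. Any other multiset of size $n$ arises by removing a nonempty submultiset and adding a disjoint one of the same size. Suppose the added part has $s$ distinct indices. There are at most $2^n$ choices for the removed part, $\binom Ms$ for the added indices and $2^n$ for their multiplicities. By (15), the probability that some other multiset has the same codeword sum is at most
$$4^n\sum_{s=1}^n\frac{(2n)^s}{s!}\big(e^{sr/n}\beta_s\big)^k.\tag{17}$$

For $1\le s\le n$, we have
$$\frac sn\log\frac n{100}\le\max\Big\{0,\log\frac s{25}\Big\}+0.1.$$
Indeed, for $s\le25$ the left side is at most $1/(4e)$. For $25\le s\le n$, the inequality follows by concavity from the two endpoints. Since $r=\log\frac q2+\frac12\log\frac n{100}$, we conclude that
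$$e^{sr/n}\beta_s\le\tfrac12e^{0.05}\le e^{-0.64}.$$
So (17) is at most $4^ne^{2n}e^{-0.64k}\le e^{-0.3k}$.

Now let $W_1,\dots,W_n$ be IID and uniform on $[M]$. By averaging, some codebook has the property that $\sum_ic_{W_i}$ has a unique multiset representation with probability at least $1-e^{-0.3k}$. Fix it, and put $C_i=c_{W_i}$.

Given a sum with a unique representation, $W_1$ has at most $n$ possible values. Given any other sum, it has at most $M$. Hence
$$I_n=I\Big(W_1;\sum_iC_i\Big)\ge(1-e^{-0.3k})\log(M/n),$$
which proves (16).

**Any number of users.** We may assume that the logarithm in (4) is positive. Take $k=d-1$ and $n=\min\{N,\lfloor k/10\rfloor\}$. Then $n\ge\min\{N,d\}/11$, so
$$r\ge\log\big(q\sqrt{\min\{N,d\}}/70\big)>0.$$
If $n=N$, take $X_i=(C_i,0)$. Then (16) implies (4).

If $n<N$, take $X_i=\alpha_i\,(C_i,1)$, where the $\alpha_i$ are independent Bernoulli variables with mean $p=(n-n^{2/3})/N$. Put $J=\sum_{i\ge2}\alpha_i$. Chebyshev's inequality gives $\mathbb P(J\ge n)\le n^{-1/3}$.

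The variable $\alpha_1$ is a function of $X_1$. Given $\alpha_1=1$, the last coordinate of $S$ reveals $J$, which is independent of $C_1$. Also, $I_j$ is nonincreasing in $j$ by data processing. Therefore
$$N\,I(X_1;S)\ge N\,I(X_1;S\,|\,\alpha_1)=Np\,\mathbb E I_{1+J}\ge(1-n^{-1/3})^2\,nI_n.$$
In this case $n\ge d/11$, so
$$(1-n^{-1/3})^2(1-e^{-0.3k})(1-1/d)\ge1-5d^{-1/3}.$$
Together with (16), this proves (4). ∎

## C Proof of Theorem 3

Put $m=Td$, and list the coordinates of the aggregates in chronological order as $Y=(Y_1,\dots,Y_m)$. It suffices to bound $L=\sum_iI(Z_i;Y)$.

For a possible transcript $y$, let $F_i^y(z)\in\mathbb Z^m$ list the updates that user $i$ would send with private state $z$ if the aggregates were $y$. The range of $F_i^y$ has diameter at most $\rho$, and its $j$th coordinate depends on $y$ only through $y_{<j}$. Induction on $j$ gives (9). So Lemma 2 applies, and in particular $L<\infty$.

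Keep the notation $P_i$, $Q_i^y$, $V_y$ from that lemma, and define
$$a=1+\frac{2L}m,\qquad\Sigma_y=\sum_i\operatorname{Cov}_{P_i}(F_i^y),\qquad\Gamma_y=\Sigma_y+a\rho^2\mathbf I.$$
We will twice use the Donsker–Varadhan inequality $\mathbb E_Qf\le\mathsf D(Q\|P)+\log\mathbb E_Pe^f$.

### C.1 Comparing Prior and Posterior Covariances

Let $M_y=(\rho^2\mathbf I+2V_y)^{-1}$ and
$$g_i(z)=\big|M_y^{1/2}\big(F_i^y(z)-\mathbb E_{Q_i^y}F_i^y\big)\big|^2\in[0,1].$$
On $[0,1]$ we have $e^{-g}\le1-g/2$. Taking $f=-g_i$ therefore gives
$$\mathbb E_{P_i}g_i\le2\,\mathbb E_{Q_i^y}g_i+2\,\mathsf D(Q_i^y\|P_i).$$
Moreover, $\operatorname{tr}(M_y\Sigma_y)\le\sum_i\mathbb E_{P_i}g_i$, and $\sum_i\mathbb E_{Q_i^y}g_i=\operatorname{tr}(M_yV_y)\le m/2$.

Summing over $i$ and averaging over $y$, we get $\mathbb E\operatorname{tr}(M_Y\Sigma_Y)\le m+2L=am$. Hence $\mathbb E\operatorname{tr}(M_Y\Gamma_Y)\le2am$. By Lemma 2 and (10),
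$$L\le H(Y)-\frac12\,\mathbb E\log\det\Gamma_Y+\frac m2\log(2a\rho^2).\tag{18}$$

### C.2 Bounding the Entropy of the Transcript

Write $\Gamma_y=A_yA_y^{\mathsf T}$, with $A_y$ lower triangular and with positive diagonal entries $\sigma_j$. The leading $j\times j$ block of $\Gamma_y$ depends only on $y_{<j}$. The same is then true of $\sigma_j$ and of row $j$ of $A_y^{-1}$. Also $\|A_y^{-1}\|\le1/(\sqrt a\rho)$, so $\sigma_j\ge1$.

Define
$$G_i^y(z)=\sqrt a\,A_y^{-1}\big(F_i^y(z)-\mathbb E_{P_i}F_i^y\big).$$
These vectors have three properties:

1. $|G_i^y(z)|\le1$, and $\sum_i\mathbb E_{P_i}|G_i^y|^2=a\operatorname{tr}(\Gamma_y^{-1}\Sigma_y)\le am$.
2. The coordinate $G_{i,j}^y(z)$ depends on $y$ only through $y_{<j}$.
3. By (9), $\sum_iG_{i,j}^Y(Z_i)$ equals $\sqrt a\,Y_j/\sigma_j$ plus a function of $Y_{<j}$.

Let $\eta_j$ be an integer median of $Y_j$ given $Y_{<j}$, and put $b_j=\mathbb E\big[|Y_j-\eta_j|\,\big|\,Y_{<j}\big]$. Let $\xi_j=\operatorname{sign}(Y_j-\eta_j)$ when $Y_j\ne\eta_j$. On $\{Y_j=\eta_j\}$, give $\xi_j$ a value in $[-1,1]$, depending on $Y_{<j}$, that makes $\mathbb E[\xi_j|Y_{<j}]=0$. Such a value exists by the definition of a median. Then $\mathbb E[\xi_jY_j|Y_{<j}]=b_j$.

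Put $U_i(z)=\sum_j\xi_jG_{i,j}^Y(z)$, which is a function of $(z,Y)$. Property 3 gives
$$\sum_i\mathbb E\,U_i(Z_i)=\sqrt a\sum_j\mathbb E[b_j/\sigma_j].\tag{19}$$
For fixed $z$, property 2 and Hoeffding's lemma, applied successively in $j$, give
$$\mathbb E\exp\big(U_i(z)-|G_i^Y(z)|^2/2\big)\le1.$$

Let $Z_i'$ be a copy of $Z_i$ independent of $Y$. By Cauchy–Schwarz and the bound $e^{v/2}\le1+2v/3$ on $[0,1]$,
$$\log\mathbb E\,e^{U_i(Z_i')/2}\le\frac12\log\mathbb E\,e^{|G_i^Y(Z_i')|^2/2}\le\frac13\,\mathbb E|G_i^Y(Z_i')|^2.$$
Apply Donsker–Varadhan to the laws of $(Z_i,Y)$ and $(Z_i',Y)$, with $f=U_i/2$. Summing over $i$, and using (19) and property 1, gives
$$\frac{\sqrt a}2\sum_j\mathbb E[b_j/\sigma_j]\le L+\frac{am}3\le\frac{5am}6.\tag{20}$$

A real random variable with mean absolute value $b$ has differential entropy at most $\log(2eb)$. Adding an independent uniform variable on $[-\frac12,\frac12)$ to $Y_j-\eta_j$ shows that $H(Y_j|Y_{<j})\le\mathbb E\log\big(2e(b_j+\frac14)\big)$. Since $\prod_j\sigma_j^2=\det\Gamma_Y$ and $\sigma_j\ge1$, Jensen's inequality and (20) give
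$$H(Y)-\frac12\,\mathbb E\log\det\Gamma_Y\le m\log\Big(2e\Big(\frac53\sqrt a+\frac14\Big)\Big)\le m\log\Big(\frac{23e}6\sqrt a\Big).\tag{21}$$

### C.3 Conclusion

Put $x=L/m$ and $u=\log(15\rho)\ge\log15$. Since $23e\sqrt2/6<15$, inequalities (18) and (21) give
$$x\le u+\log(1+2x).$$
The function $x-\log(1+2x)$ is increasing for $x\ge1/2$. It exceeds $u$ at $x=2u$, because $e^u>1+4u$. Hence $x\le2u$, and
$$x\le u+\log(1+4u)\le u+\log(4.4u)=\log\big(66\rho\log(15\rho)\big).\qquad∎$$

## D Proof of Lemma 1

We may assume $V\ne0$. Let $X_i'$ be an independent copy of $X_i$. For $v\in\mathbb Z^m\setminus\{0\}$, put
$$\nu_v=\frac12\sum_i\mathbb P(X_i-X_i'=v).$$
Sums over $v$ run over the finitely many vectors with $\nu_v>0$. These satisfy $|v|\le\rho$ and $\sum_v\nu_vvv^{\mathsf T}=V$.

Let $\phi_i(\tau)=\mathbb E\exp(2\pi\mathrm i\langle\tau,X_i\rangle)$. Then $|\phi_i|\le\exp(-\frac12(1-|\phi_i|^2))$, and $1-|\phi_i|^2=2\,\mathbb E\sin^2(\pi\langle\tau,X_i-X_i'\rangle)$. By Fourier inversion,
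$$p:=\max_s\mathbb P\Big(\sum_iX_i=s\Big)\le\int_{[0,1]^m}\exp\Big(-2\sum_v\nu_v\sin^2(\pi\langle\tau,v\rangle)\Big)\,d\tau.\tag{22}$$

**A random basis.** Let $r$ be the rank of $V$. Working on the range of $V$, put
$$a_v=v^{\mathsf T}V^{-1}v,\qquad w_v=\sqrt{\nu_v}\,V^{-1/2}v.$$
Then $\sum_vw_vw_v^{\mathsf T}=\mathbf I$. Give each $r$-element set $\mathcal B$ of the vectors $v$ the weight $\det\sum_{v\in\mathcal B}w_vw_v^{\mathsf T}$. By the Cauchy–Binet formula, these weights form a probability distribution on linearly independent sets, and
$$\mathbb P(v\notin\mathcal B)=\det(\mathbf I-w_vw_v^{\mathsf T})=1-\nu_va_v.$$
The exponent in (22) therefore equals
$$-\,\mathbb E_{\mathcal B}\sum_{v\in\mathcal B}\frac2{a_v}\sin^2(\pi\langle\tau,v\rangle).$$

When $\tau$ is uniform on $[0,1]^m$, the variables $\langle\tau,v\rangle\bmod1$, for $v\in\mathcal B$, are independent and uniform. This is because the $v$ are linearly independent integer vectors. Also, for $\lambda\ge0$,
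$$\int_0^1e^{-\lambda\sin^2\pi u}\,du\le\int_0^1\frac{du}{1+\lambda\sin^2\pi u}=(1+\lambda)^{-1/2}.$$
Apply Hölder's inequality to (22), with the probabilities of the sets $\mathcal B$ as weights. This gives
$$-2\log p\ge\mathbb E_{\mathcal B}\sum_{v\in\mathcal B}\log\Big(1+\frac2{a_v}\Big)=\sum_v\nu_va_v\log\Big(1+\frac2{a_v}\Big).\tag{23}$$

**Passing to the determinant.** Let $\lambda_1,\dots,\lambda_r$ be the positive eigenvalues of $V$, and let $v_j$ be the coordinates of $v$ in a corresponding orthonormal eigenbasis. The numbers $v_j^2/(\lambda_ja_v)$ sum to one over $j$. By concavity,
$$\sum_j\frac{v_j^2}{\lambda_ja_v}\log\Big(1+\frac{2\lambda_j}{\rho^2}\Big)\le\log\Big(1+\frac{2|v|^2}{\rho^2a_v}\Big)\le\log\Big(1+\frac2{a_v}\Big).$$
Multiply by $\nu_va_v$ and sum over $v$. Since $\sum_v\nu_vv_j^2=\lambda_j$, inequality (23) gives
$$-2\log p\ge\sum_j\log\big(1+2\lambda_j/\rho^2\big)=\log\det\big(\mathbf I+2V/\rho^2\big).\qquad∎$$
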